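# Complete Stability Proofs and Computable Margins for Robust Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Mitsch, and Platzer derived sound rules for switched system stability in differential dynamic logic (dL), based on polynomial Lyapunov functions. This paper replaces their four rules by one stronger derived rule and determines exactly when it applies. The systems have polynomial dynamics, arbitrary semialgebraic domains, and loop-free switching controllers. The rule applies if and only if the system has finite gain against impulsive disturbances, measured in some semialgebraic gauge along which its motion does not stall. The result is effective and uniform in the system's parameters: gain C is certified up to any ε > 0 by a function whose description length is computable from the model, the gauge, C, and ε. Consequently, the robustness margin, defined as the reciprocal of the gain, is computable to any precision, although its positivity is undecidable. The main tool is an approximation theorem: a Lipschitz solution of any semialgebraic family of difference inequalities can be replaced by a semialgebraic solution of bounded complexity, with arbitrarily small loss.

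## 1 Introduction

A switched system follows one of several differential equations at a time, as directed by its state, a timer, or a controller. Its stability depends on the exact switching conditions, so a stability proof should be a finite object that a machine can check against those conditions. Tan, Mitsch, and Platzer [24] obtain such proofs in dL. They model switching as a loop, express uniform global pre-asymptotic stability (UGpAS) as a formula, and derive four rules that reduce it to conditions on polynomial Lyapunov functions. These conditions are sufficient. They do not say which systems have a proof, how large the proof must be, or what a failed search means.

This paper answers these questions for a stronger rule. The key notion is robustness against impulses that displace the state while the domains and guards stay exact. A system has *finite gain* if all disturbed runs satisfy

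$$\text{distance travelled}+\text{final size}\ \le\ C\,(\text{initial size}+\text{total size of the impulses}).$$

Distances are measured through a semialgebraic map called a *gauge*, which in the simplest case is the identity. A classical construction turns this inequality into a Lipschitz Lyapunov function, but that function has no evident finite description. Smoothing it can destroy its decrease near switching surfaces. The main work is to make it semialgebraic, however singular those surfaces are.

Section 3 derives the rule SLF and shows that it covers all four rules of [24]. Section 4 proves the following for polynomial dynamics, semialgebraic domains, and loop-free controllers.

- *Completeness.* SLF applies exactly to the systems with finite gain in some non-stalling gauge. Proof search terminates on all of them.
- *Bounded, parametric certificates.* Given a gauge, C, and ε, one can compute an arithmetic condition on the parameters that holds whenever the gain is at most C and fails whenever it exceeds C + ε. For a non-stalling gauge, a single dL proof establishes stability under that condition.
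- *Computable margins.* The reciprocal of the gain in a given gauge is computable to any precision, uniformly over unbounded parameter sets.

No linearity, homogeneity, compactness, dwell time, or transversality is assumed. Section 5 gives case studies, including a finite-gain system that the state-dependent rules of [24] cannot handle even with ghost switching. The rule is not complete for all UGpAS systems (Appendix B), and the size bounds are computable but not explicit. Proofs are in Appendix A.

## 2 Background

This section fixes the models, the stability specification, and the facts about dL used below.

### 2.1 Switching Loops

The state $z$ consists of the system state $x\in\mathbb R^n$ and any auxiliaries, such as a mode $u$ or a timer $\tau$. A *switched system* is a hybrid program

$$\alpha\equiv\alpha_i;\Big(\alpha_u;\bigcup_{p\in\mathcal P}z'=f_p(z)\ \&\ Q_p\Big)^*.$$

The set $\mathcal P$ is finite, the $f_p$ are polynomial, and the domains $Q_p$ are formulas of first-order real arithmetic ($\mathrm{FOL}_{\mathbb R}$). The initialization $\alpha_i$ and the controller $\alpha_u$ are built from assignments, tests, choices, and sequential composition, and do not change $x$.

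The model includes an $\mathrm{FOL}_{\mathbb R}$ formula $X$ for its legal states, such as $u\in\mathcal P\wedge\tau\ge0$. It is assumed that $\alpha_i$ establishes $X$ and that $\alpha_u$ and the ODEs preserve it. The model may contain constant real *parameters*, in which case only values satisfying this assumption are considered.

This is the controlled switching model of [24], with the tests $?u=p$ moved into the domains. It includes guarded and time-dependent switching. State-dependent switching $\alpha_{\mathtt{state}}$ is the case $z=x$, $X=\mathbb R^n$, with trivial $\alpha_i,\alpha_u$.

A *step* is either a transition of $\alpha_u$ from a state in $X$, or an *arc*: a solution of $z'=f_p(z)$ on a compact time interval that stays in $X\cap Q_p$.

### 2.2 The Stability Specification

The formula $[\alpha]\phi$ says that $\phi$ holds after every run of $\alpha$. As in [24], $\mathrm{UGpAS}(\alpha)$ is the conjunction of

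$$\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall x\,\big(|x|<\delta\to[\alpha]\,|x|<\varepsilon\big),$$

$$\forall\varepsilon{>}0\,\forall\delta{>}0\,\exists T{\ge}0\,\forall x\,\big(|x|<\delta\to[t:=0;\alpha,t'=1]\,(t\ge T\to|x|<\varepsilon)\big).$$

They express stability and pre-attractivity. Here $|\cdot|$ is the Euclidean norm, and $\alpha,t'=1$ adds a clock to every ODE.

### 2.3 Proof Calculus and Real Arithmetic

The dL calculus proves all valid $\mathrm{FOL}_{\mathbb R}$ formulas, reduces loop-free discrete programs to arithmetic, and has the usual loop invariant rule. It is also complete for semialgebraic ODE invariants [22] (see also [17]). Precisely, for $\mathrm{FOL}_{\mathbb R}$ formulas $P,Q$, the formula $\forall z\,(P\to[z'=f(z)\,\&\,Q]P)$ is provably equivalent to a computable $\mathrm{FOL}_{\mathbb R}$ formula.

A set has *complexity* at most $D$ if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The complexity of a map is that of its graph. In a fixed dimension, $\mathrm{FOL}_{\mathbb R}$ can quantify over all objects of complexity at most $D$ through their coefficients. By effective quantifier elimination [6], a fixed first-order construction from such objects has computably bounded complexity.

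## 3 Loop Invariants from Semialgebraic Lyapunov Functions

Call $V:X\to[0,\infty)$ *proper* if for every $\varepsilon>0$ there is $\delta>0$ such that, on $X$,

$$|x|<\delta\Rightarrow V<\varepsilon,\quad V<\delta\Rightarrow|x|<\varepsilon,\quad |x|<\varepsilon\Rightarrow V<1/\delta,\quad V<\varepsilon\Rightarrow|x|<1/\delta.$$

The loop invariants of [24] for state-dependent switching use a Lyapunov function only through its sublevel sets. Those sets remain arithmetic when the function is semialgebraic. Below, a comparison such as $V\le w$ abbreviates its defining formula and includes the conjunct $X$.

A *certificate* is a semialgebraic $V:X\to[0,\infty)$ that satisfies these premises for every $p\in\mathcal P$:

- **(L1)** $V$ is proper, and its restriction to $X\cap Q_p$ is continuous.
- **(L2)** $\forall z,w\,(V\le w\to[\alpha_u]\,V\le w)$.
- **(L3)** $\forall z,w\,(V\le w\to[z'=f_p(z)\,\&\,Q_p]\,V\le w)$.
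- **(L4)** For all $0<a<b$ there is $k>0$ with
$$\forall z,t,w\,\big(V+kt\le w\to[z'=f_p(z),t'=1\,\&\,Q_p\wedge a\le V\le b]\;V+kt\le w\big).$$

**Theorem 1 (Rule SLF).** *For each $N$, the existence of a certificate of complexity at most $N$ is equivalent to a computable $\mathrm{FOL}_{\mathbb R}$ formula $\mathrm{Cert}_N$ in the parameters. For any assumption $\Gamma$ on the parameters, the following rule is derivable in dL:*

$$\mathrm{SLF}\quad\frac{\Gamma\vdash\mathrm{Cert}_N}{\Gamma\vdash\mathrm{UGpAS}(\alpha)}$$

**Proposition 2 (Earlier rules).** *If the premises of any of the rules $\mathrm{CLF}$, $\mathrm{MLF}$, $\mathrm{MLF}_G$, $\mathrm{MLF}_\tau$ of [24, Corollaries 3–6] hold, then the system has a certificate.*

In particular, the exponential function used by $\mathrm{MLF}_\tau$ is no longer needed.

## 4 Completeness

This section characterizes the systems that have certificates in terms of their disturbed runs.

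### 4.1 Gain and Potentials

A *gauge* is a semialgebraic map $\iota:X\to\mathbb R^m$ such that $|\iota|$ is proper and $\iota$ restricted to each $X\cap Q_p$ is continuous. The basic example is $\iota=x$. With numbered modes, the gauges $(x,|x|u)$ and $(x,|x|u,|x|\tau/(1+\tau))$ also measure changes of mode and timer.

The *length* $\operatorname{len}(\sigma)$ of a transition from $z$ to $\tilde z$ is $|\iota(\tilde z)-\iota(z)|$. The length of an arc $\varphi$ is the length of the curve $\iota\circ\varphi$. Write $\sigma:a\to b$ if $a$ and $b$ are the values of $\iota$ at the start and end of step $\sigma$.

The gauge is *non-stalling* if, for all $0<r<r'$, there is $k>0$ such that every arc within $r\le|\iota|\le r'$ has length at least $k$ times its duration. For $\alpha_{\mathtt{state}}$ and $\iota=x$, it suffices that each $f_p$ has no zero in $\overline{Q_p}\setminus\{0\}$.

**Definition 3 (Gain and margin).** The *gain* of $\alpha$ in $\iota$ is the least $C\ge1$ such that every finite sequence of steps $\sigma_j:a_j\to b_j$, $1\le j\le k$, satisfies

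$$\sum_{j\le k}\operatorname{len}(\sigma_j)+|b_k|\le C\Big(|a_1|+\sum_{j<k}|a_{j+1}-b_j|\Big).\tag{1}$$

The gain is $\infty$ if there is no such $C$. The *margin* is its reciprocal, a number in $[0,1]$.

The mismatches $a_{j+1}-b_j$ are the impulses. A *$C$-potential* is a $C$-Lipschitz function $W:\mathbb R^m\to\mathbb R$ with $W(0)=0$, $W(w)\ge|w|$, and $W(a)-W(b)\ge\operatorname{len}(\sigma)$ for every step $\sigma:a\to b$. The next lemma is a form of the available storage construction [25].

**Lemma 4 (Potentials).** *The gain is at most $C$ iff there is a $C$-potential. If $W$ is a semialgebraic potential and $\iota$ is non-stalling, then $W\circ\iota$ is a certificate.*

### 4.2 Semialgebraic Potentials

The potential constructed for Lemma 4 is a supremum over runs with arbitrarily many switches. The following theorem gives it a semialgebraic replacement. The function $V$ in it is assumed only to be Lipschitz.

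**Theorem 5 (Semialgebraic approximation).** *From $n$, $D$, and a rational $\varepsilon>0$ one can compute $N$ with the following property. Let $R\subseteq\mathbb R^n\times\mathbb R^n$ and $h:R\to\mathbb R$ have complexity at most $D$. Let $V:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, with $V(y)-V(x)\le h(x,y)$ on $R$. Then there is a $(1+\varepsilon)$-Lipschitz function $W$ of complexity at most $N$ such that $W(0)=V(0)$, $W(x)\ge V(x)-\varepsilon|x|$ for all $x$, and*

$$W(y)-W(x)\le h(x,y)+\varepsilon|y-x|\quad\text{on }R.$$

The error is proportional to $|y-x|$, so it stays small when summed over many short steps. Solutions of ODEs are generally transcendental, but short tangent segments can stand in for them.

**Lemma 6 (Steps as pairs).** *From $\alpha$, $\iota$, and a rational $\eta\in(0,1)$ one can compute a formula, in the same parameters, defining a relation $R_\eta\subseteq\mathbb R^m\times\mathbb R^m$ such that every $L$-Lipschitz $W$ satisfies:*

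1. *If $W(a)-W(b)\ge\operatorname{len}(\sigma)$ for all steps $\sigma:a\to b$, then $W(w)-W(w')\ge(1-(L+1)\eta)|w-w'|$ on $R_\eta$.*
2. *If $W(w)-W(w')\ge|w-w'|$ on $R_\eta$, then $W(a)-W(b)\ge\operatorname{len}(\sigma)$ for all steps $\sigma:a\to b$.*

### 4.3 Completeness and Computability

**Theorem 7 (Effective parametric completeness).** *From a switched system $\alpha$, a formula defining $\iota$, and rationals $C\ge1$, $\varepsilon>0$, one can compute a number $N$ and an $\mathrm{FOL}_{\mathbb R}$ formula $\Psi$ in the parameters. At every parameter value for which $\iota$ is a gauge,*

$$\text{gain}\le C\ \Longrightarrow\ \Psi\ \Longrightarrow\ \text{there is a }(C+\varepsilon)\text{-potential of complexity}\le N\ \Longrightarrow\ \text{gain}\le C+\varepsilon.$$

*If $\iota$ is a non-stalling gauge at all parameter values satisfying an $\mathrm{FOL}_{\mathbb R}$ formula $\Gamma$, then SLF derives $\Gamma,\Psi\vdash\mathrm{UGpAS}(\alpha)$. If, in addition, the gain is at most $C$ throughout $\Gamma$, it derives $\Gamma\vdash\mathrm{UGpAS}(\alpha)$.*

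**Corollary 8 (Exact scope of SLF).** *A switched system without parameters has a certificate iff it has finite gain in some non-stalling gauge. Deciding $\mathrm{Cert}_1,\mathrm{Cert}_2,\dots$ in turn therefore yields a dL proof of $\mathrm{UGpAS}(\alpha)$ for exactly these systems. The gauge need not be supplied.*

The size bound also makes failure informative: where $\Psi$ is false, some disturbed run violates (1).

**Corollary 9 (Computable margin).** *From $\alpha$, $\iota$, and a rational $\varepsilon>0$ one can compute a semialgebraic function of the parameters, with finitely many rational values, that is within $\varepsilon$ of the margin wherever $\iota$ is a gauge. For fixed $\alpha,\iota,\varepsilon$, it can be evaluated in time polynomial in the bit length of rational parameter values.*

## 5 Case Studies

All three case studies use state-dependent switching and the gauge $\iota=x$.

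### 5.1 Exponentially Fading Impulses

Suppose $|f_p(x)|\le K|x|$ on each $Q_p$, as is the case for linear modes on arbitrary semialgebraic domains. Suppose also that there are $M,\lambda>0$ such that every run interrupted by impulses $w_j$ at times $t_j$ satisfies

$$|x(t)|\le Me^{-\lambda t}|x(0)|+M\sum_{t_j\le t}e^{-\lambda(t-t_j)}|w_j|.$$

Then SLF proves UGpAS. Indeed, integration gives $\int|x|\,dt\le(M/\lambda)(|x(0)|+\sum|w_j|)$, so the gain is finite. Now take an arc in $|x|\ge r$ with duration $T$ and length $\ell$. Repeat it $k$ times, using impulses of size at most $\ell$. Letting $k\to\infty$ in the integral bound gives $\ell\ge r\lambda T/M$. So the gauge is non-stalling and Corollary 8 applies.

### 5.2 Homogeneous Vector Fields

Let $f$ be a homogeneous polynomial field with a globally asymptotically stable origin. It has a strict Lyapunov function $V$ that is smooth away from $0$ and homogeneous of degree two [3, Theorem 3.1]. By homogeneity, a large multiple of $\sqrt V$ is a potential. Conversely, finite gain and the absence of nonzero equilibria imply asymptotic stability by Corollary 8.

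Global asymptotic stability of rational homogeneous cubic fields is undecidable in every sufficiently large fixed dimension [23, Theorem 1.1]. Absence of nonzero equilibria is decidable. Hence positivity of the margin is undecidable, and the approximation in Corollary 9 cannot be upgraded to an exact test. For the same reason, certificate complexity cannot be bounded independently of the gain.

### 5.3 Switching on a Cusp

Write $a=x_1-1$ and consider three planar modes:

$$\begin{aligned}
&x'=-x&&\&\ \ |x|\le\tfrac12,\\
&x'=(0,1)&&\&\ \ 0\le a\le1\wedge0\le x_2\wedge x_2^2\le a^3,\\
&x'=(0,-1)&&\&\ \ 0\le a\le1\wedge0\le x_2\le1\wedge x_2^2\ge a^3.
\end{aligned}$$

Put $\bar a=\max(0,\min(a,1))$ and $W=2|x_1|+|x_2-\bar a^{3/2}|$. This function is Lipschitz, and $W\ge|x|$ because $\bar a^{3/2}\le|x_1|$. It decreases at rate $W$ in the first mode and at rate $1$ in the others. So it is a potential, and it is a certificate because the gauge is non-stalling. Appendix B shows that CLF and MLF fail on this system, however its domains are subdivided.

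## 6 Related Work

*Converse Lyapunov theorems.* Polynomial Lyapunov functions exist for exponentially stable smooth ODEs on bounded regions [20] and for asymptotically stable linear systems under arbitrary switching [18]. Rational ones exist for asymptotically stable homogeneous ODEs [3]. Converse theorems for differential inclusions and hybrid systems [10, 8] give smooth functions without finite descriptions. They require stability of the convexified dynamics, which fails in Section 5.3. Timer-dependent Lyapunov functions, as used for Proposition 2, are familiar from dwell-time analysis [7].

*Summable disturbances.* Runs with small total jump size are Easton's strong chains [11]. Their relation to Lipschitz Lyapunov functions is developed in [12, 1], and Lemma 4 follows those ideas and [25]. Impulsive perturbations of discontinuous vector fields are studied in [5].

*Completeness in dL.* The rules and loop invariants of [24] are the closest earlier work, and Theorem 1 combines those invariants with [22]. Recent completeness theorems cover robust hybrid reachability [2] and robust ODE safety on bounded time horizons [21]. The specification treated here involves unbounded time, unboundedly many switches, and all scales of initial states.

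*Semialgebraic Lipschitz geometry.* Kurdyka and Orro [15] approximate the geodesic distance of a subanalytic set within a factor $1+\varepsilon$ by a subanalytic distance. Theorem 5 is in that spirit, for arbitrary directed semialgebraic costs. Definable Lipschitz selections of affine-set valued maps are studied in [19]. The geometric input below is Halupczok's theorem on t-stratifications [13]. Transfer from valued fields to real Lipschitz geometry also appears in [14], and averaging maps that each fail on a small set is reminiscent of [16].

## 7 Conclusion

One rule with decidable premises covers the switching mechanisms of [24]. It proves stability of exactly those systems that have finite gain in a non-stalling gauge. Its certificates approach the optimal gain with computably bounded size, which makes the margin computable. Explicit size bounds and a practical search procedure remain open.

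## A Proofs

### A.1 The Rule and Potentials

**Proof of Theorem 1.** Let $\kappa$ be fresh variables encoding a set of complexity at most $N$. Let $P(\kappa)$ say that this set is the graph of a certificate and that $\alpha_i$ establishes $X$. By Section 2.3, $P(\kappa)$ is effectively equivalent to an arithmetic formula. Put $\mathrm{Cert}_N\equiv\exists\kappa\,P(\kappa)$. It suffices to derive UGpAS from $P(\kappa)$.

*Stability.* Given $\varepsilon$, properness gives $b>0$ with $V<b\to|x|<\varepsilon$. It then gives $\delta>0$ with $X\wedge|x|<\delta\to V<b$. Use the loop invariant $V<b$. It holds after $\alpha_i$ and is preserved by (L2) and (L3).

*Pre-attractivity.* Given $\varepsilon,\delta$, choose $0<a<b$ with $V<a\to|x|<\varepsilon$ and $X\wedge|x|<\delta\to V<b$. Choose $k>0$ satisfying (L4) for all $p$, and put $T=(b-a)/k$. Use the invariant

$$V<b\wedge(V\ge a\to V+kt<b).$$

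It holds initially, and transitions preserve it by (L2). If an arc starts in $V<b$ and ends in $V\ge a$, then (L3) keeps it in $a\le V<b$ throughout, so (L4) applies. Thus arcs preserve the invariant too. For $t\ge T$ it forces $V<a$.

The choices above are valid arithmetic statements and are introduced by cuts. Conjoin each invariant with the arithmetic assumptions on its constants. Each preservation claim is then a valid semialgebraic invariance formula, so it is derivable by Section 2.3. The loop rule completes both proofs. ∎

**Proof of Proposition 2.** CLF is a special case of MLF. For MLF, put $V=V_p$ on $Q_p$ and $V=|x|^2$ outside all domains. This is well defined by the compatibility premise. For $\mathrm{MLF}_G$, put $V=V_u(x)$; the guard premise gives (L2). In both cases, positivity and radial unboundedness give (L1), and the Lie derivative premise gives (L3). It also gives (L4), since $\overline{Q_p}\cap\{a\le V_p\le b\}$ is compact and excludes the origin.

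For $\mathrm{MLF}_\tau$, recall its data. The Lie derivative of $V_p$ is at most $-\lambda_pV_p$. A switch from $p$ to $q$ requires $\tau\ge\theta_{p,q}$ and resets $\tau$. Unstable modes ($\lambda_p\le0$) have finite maximum dwell times $\Theta_p$. The overall decay rate $\sigma>0$ is less than $\lambda_p$ for stable modes.

Let $c_p=1$ for stable modes and $c_p=e^{-\lambda_p\Theta_p}$ otherwise. Let $X$ require $u\in\mathcal P$, $\tau\ge0$, and $\tau\le\Theta_u$ in unstable modes. The premise for the pre-attractivity invariant gives

$$c_qV_q\le c_pV_p\,e^{(\lambda_p-\sigma)\tau}$$

at all states of $X$ with $u=p$ and $\tau\ge\theta_{p,q}$.

Put $T_p=\max_q\theta_{p,q}$ for stable modes and $T_p=\Theta_p$ otherwise. Approximating $e^{(\lambda_p-3\sigma/4)\tau}$ in $C^1$ gives a polynomial $m_p$, positive on $[0,T_p]$, with $m_p(0)=1$ and $\lambda_p-\sigma\le m_p'/m_p\le\lambda_p-\sigma/2$ there. The function $V=c_uV_u(x)\,m_u(\min(\tau,T_u))$ satisfies (L1). It does not increase at switches, by the displayed inequality at $\min(\tau,T_p)$. Along arcs it decreases at rate at least $\sigma V/2$. ∎

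**Proof of Lemma 4.** If $W$ is a $C$-potential, the left side of (1) is at most

$$\sum_{j\le k}\big(W(a_j)-W(b_j)\big)+W(b_k)=W(a_1)+\sum_{j<k}\big(W(a_{j+1})-W(b_j)\big),$$

which gives (1). Conversely, assume (1). Let $W(w)$ be the supremum of $|w|$ and of all values

$$\sum_{j\le k}\operatorname{len}(\sigma_j)+|b_k|-C\Big(|a_1-w|+\sum_{j<k}|a_{j+1}-b_j|\Big).$$

Then $|w|\le W(w)\le C|w|$, and $W$ is $C$-Lipschitz. Prefixing a step $\sigma:a\to b$ to a possibly empty sequence shows $W(a)\ge\operatorname{len}(\sigma)+W(b)$.

For the last claim, $|\iota|\le W\circ\iota\le C|\iota|$ gives properness, and continuity is inherited from $\iota$. The step inequality gives (L2) and (L3). Together with non-stalling, it gives (L4). ∎

### A.2 Semialgebraic Approximation

In this subsection $B(c,r)$ is a closed ball, and *bounded* means bounded by a computable function of the dimension, $D$, and the rational accuracy parameters. Constants in $O(\cdot)$ are absolute. We use McShane's extension $\inf_a(V(a)+L|x-a|)$ of an $L$-Lipschitz function, which is semialgebraic when $V$ is.

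A *constraint system of size $D$* in $\mathbb R^n$ consists of sets $A_i$ and positively homogeneous 1-Lipschitz functions $H_i:\mathbb R^n\to\mathbb R$, for $1\le i\le D$, all of complexity at most $D$. We always add $A_0=\mathbb R^n$ and $H_0=|\cdot|$. A function $V$ is *$\varepsilon$-feasible on $\Omega$* if

$$V(y)-V(x)\le H_i(y-x)+\varepsilon|y-x|\qquad\text{for all }i\text{ and all }x,y\in A_i\cap\Omega.$$

*Feasible* means 0-feasible, and $\Omega=\mathbb R^n$ unless specified. An $\varepsilon$-feasible function is $(1+\varepsilon)$-Lipschitz.

If $V$ is $\delta$-feasible with $\delta\le1$, then $V/(1+\delta)$ is feasible for the functions $(H_i+\delta|\cdot|)/(1+\delta)$. So results about feasible functions apply to $\delta$-feasible ones, with $\delta$ added to the slack and the other errors at most doubled.

**Proposition 10.** *Consider a constraint system of size $D$ in $\mathbb R^n$, a nonempty set $Z_0$ of at most $D$ points, a feasible $V$, and $\varepsilon\in(0,1)$. There is an $\varepsilon$-feasible $W$ of bounded complexity with $W=V$ on $Z_0$ and $W\ge V-\varepsilon\operatorname{dist}(\cdot,Z_0)$.*

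By taking $Z_0$ to be a fine net, one also gets $|W-V|\le\eta r$ on a given ball of radius $r$, with complexity depending on $\eta$.

The proof is by induction on $n$, and $n=0$ is trivial. Four lemmas prepare the induction step.

**Lemma 11 (Gluing).** *Let $V$ be $\varepsilon$-feasible on $\Omega$, let $\eta>0$, and let finitely many balls $B(c,\rho)$ cover $\Omega$. Suppose $|G_c-V|\le\eta\rho$ on $\Omega\cap B(c,3\rho)$. Define*

$$G(y)=\max_{c:\,|y-c|\le3\rho}\Big(G_c(y)-2\eta\,(|y-c|-\rho)_+\Big).$$

*Then $|G-V|\le\eta\rho$ on $\Omega$. Moreover, let $x,y\in A_i\cap\Omega$, and suppose $G_c$ is $\varepsilon$-feasible on $\Omega\cap B(c,3\rho)$ whenever $|y-c|\le2\rho$. Then $G(y)-G(x)\le H_i(y-x)+(\varepsilon+2\eta)|y-x|$.*

*Proof.* Every term is at most $V(y)+\eta\rho$, and a centre within $\rho$ of $y$ gives at least $V(y)-\eta\rho$. This proves the first claim. It also shows that a maximizing centre $c$ satisfies $|y-c|\le2\rho$. If $|x-y|\ge\rho$, the second claim follows from the first and the feasibility of $V$. Otherwise $c$ also occurs in the maximum at $x$. The claim then follows from the feasibility of $G_c$, since the penalty is $2\eta$-Lipschitz. ∎

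**Lemma 12 (Cylinders).** *Assume Proposition 10 in dimension $n-1$. Suppose all $A_i$ are invariant under translation along a common line, $V$ is feasible on $B(0,3)$, and $\varepsilon\le1/3$. Then there is $G$ of bounded complexity that is $O(\varepsilon)$-feasible on $B(0,2)$, with $|G-V|=O(\varepsilon)$ there.*

*Proof.* Choose orthonormal coordinates $(s,v)$ with $A_i=\mathbb R\times B_i$. On $B(0,5/2)$ put

$$\bar V(s,v)=\frac1\varepsilon\int_0^\varepsilon V(s+\sigma,v)\,d\sigma.$$

This function is feasible and within $\varepsilon$ of $V$. Its derivative $\partial_s\bar V=(V(s+\varepsilon,v)-V(s,v))/\varepsilon$ is $(2/\varepsilon)$-Lipschitz.

Let $\rho=\varepsilon^3$. Fix $c=(s_0,v_0)\in B(0,2)$, and put $\xi=\partial_s\bar V(c)$ and $U(v)=\bar V(s_0,v)$. Where $|s-s_0|\le\varepsilon^2$ and $|v-v_0|\le3\rho$, we have $|\partial_s\bar V-\xi|\le4\varepsilon$. Take $v,v'\in B_i\cap B(v_0,3\rho)$. Feasibility at $(s_0,v)$ and $(s_0+\sigma,v')$ gives

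$$U(v')-U(v)\le H_i(\sigma,v'-v)-\xi\sigma+4\varepsilon|\sigma|\qquad(|\sigma|\le\varepsilon^2).\tag{2}$$

Taking $v'=v$ and using homogeneity gives $H_i(\sigma,0)-\xi\sigma\ge-4\varepsilon|\sigma|$ for all $\sigma$. If $|\sigma|>\varepsilon^2$, then $|v'-v|\le6\varepsilon|\sigma|$. In that case $U(v')-U(v)\le6\varepsilon|\sigma|$ and $H_i(\sigma,v'-v)-\xi\sigma\ge-10\varepsilon|\sigma|$. So (2) holds for every $\sigma$ with $16\varepsilon$ in place of $4\varepsilon$.

For each $i\ge0$ such that $B_i$ meets $B(v_0,3\rho)$, define

$$H_i'(w)=\inf_\sigma\big(H_i(\sigma,w)-\xi\sigma+16\varepsilon|\sigma|\big).$$

This function is at least $-|w|$, positively homogeneous, 1-Lipschitz, and of bounded complexity. Extend $U$ from $B(v_0,3\rho)$ to a 1-Lipschitz function on $\mathbb R^{n-1}$. It is feasible for the constraints $(B_i\cap B(v_0,3\rho),H'_i)$. By induction there is an $\varepsilon$-feasible $U'$ of bounded complexity with $|U'-U|\le\varepsilon\rho$ on $B(v_0,3\rho)$.

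On $B(c,3\rho)$, the function $G_c(s,v)=\xi(s-s_0)+U'(v)$ is $17\varepsilon$-feasible for the original system and within $13\varepsilon\rho$ of $\bar V$. Apply Lemma 11 to $\bar V$ and a bounded cover of $B(0,2)$. ∎

The next lemma reduces general sets to cylinders. It uses the following case of the existence of t-stratifications. In a valued field with valuation $\mathrm v$, extended to vectors as the minimum over coordinates, a *risometry* is a bijection $\phi$ with $\mathrm v(\phi(x)-\phi(y)-(x-y))>\mathrm v(x-y)$ for all $x\ne y$.

**Fact** (Halupczok [13, Theorems 1.1 and 4.12, Lemma 3.6(1)]). *Let $\mathbb K$ be a Henselian valued field of equicharacteristic zero, with valuation ring $\mathcal O$. Let finitely many sets $A_i\subseteq\mathbb K^n$ be definable with parameters in the language of valued fields. There is a finite set $Z$ with the following property. For every valuative ball $\mathcal B$ disjoint from $Z$, there are a coordinate function $\pi$, a vector $e\in\mathcal O^n$ with $\pi(e)=1$, and a definable risometry $\phi:\mathcal B\to\mathcal B$ with $\pi\circ\phi=\pi$, such that each $\phi^{-1}(A_i\cap\mathcal B)$ is the intersection of $\mathcal B$ with a union of lines parallel to $e$.*

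The map $\phi$ need not be semialgebraic. We replace it by a list of semialgebraic maps, most of which are correct at any given point.

**Lemma 13 (Straightening).** *From $n\ge1$, $D$, and a rational $\varepsilon>0$ one can compute $N$ as follows. For sets $A_1,\dots,A_D\subseteq\mathbb R^n$ of complexity at most $D$, there is a nonempty set $Z$ of at most $N$ points with this property. Whenever $\operatorname{dist}(c,Z)\ge N\rho>0$, there are, in the coordinates $(x-c)/\rho$, sets $A'_i$ invariant along a common line and maps $F_j,F'_j:\mathbb R^n\to\mathbb R^n$ ($1\le j\le J$, with $1\le J\le N$), all of complexity at most $N$, such that:*

1. *$F_j-\mathrm{id}$ and $F'_j-\mathrm{id}$ are $\varepsilon$-Lipschitz and have norm at most $\varepsilon$ everywhere;*
2. *each $x\in A_i\cap B(0,3)$ has $F_j(x)\in A'_i$ for all but at most $\varepsilon J$ indices $j$;*
3. *each $x\in A'_i\cap B(0,3)$ has $F'_j(x)\in A_i$ for all but at most $\varepsilon J$ indices $j$.*

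*Proof.* For fixed $N$ the assertion is an arithmetic sentence. So it suffices to prove that some $N$ works; it can then be found by search. Suppose that for each $N$ the assertion fails for some sets $A_i^N$.

*Passing to a valued field.* Let $\mathbb K$ be a nonprincipal ultrapower of $\mathbb R$ indexed by $N$, and let $\mathcal O$ be its ring of finite elements. This is a Henselian valued field with residue field $\mathbb R$. Apply the Fact to the ultraproducts $A_i$. Enlarge $Z$ to be nonempty, and represent it by sets $Z^N$ of a fixed finite size. For large $N$ the assertion fails at some $(c^N,\rho^N)$ with $\operatorname{dist}(c^N,Z^N)\ge N\rho^N$. The resulting valuative ball $c+\rho\mathcal O^n$ misses $Z$. Change coordinates so that this ball is $\mathcal O^n$.

Take $\pi,e,\phi$ from the Fact, and let $\phi_0$ be the restriction of $\phi$ to $\mathcal O^n\cap\ker\pi$. For $v\in\mathcal O^n\cap\ker\pi$ and $s\in\mathcal O$, put

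$$\psi(v+se)=\phi(\phi_0^{-1}(v)+se),\qquad A'_i=(A_i\cap\ker\pi)+\mathbb Ke.$$

The sets $A'_i$ are semialgebraic over $\mathbb K$. The map $\psi$ is a definable risometry of $\mathcal O^n$ that fixes $0$ and maps $A'_i\cap\mathcal O^n$ onto $A_i\cap\mathcal O^n$. We construct the $F_j$ from $F=\psi^{-1}$. The $F'_j$ are obtained from $\psi$ in the same way.

*Describing $F$.* Real closed fields with a proper convex valuation ring eliminate quantifiers in the language of ordered rings with the relation $\mathrm v(a)\le\mathrm v(b)$ [9]. So each coordinate of $F(x)$ is the unique solution $y$ of a quantifier-free formula. That solution is a root of one of the formula's polynomials that is not identically zero in $y$ at $x$. Otherwise all atomic formulas would have constant truth values near $y$. Hence $F$ chooses definably among finitely many semialgebraic maps.

Apply quantifier elimination to this choice. It gives semialgebraic functions $g_1,\dots,g_k\ge0$ and total semialgebraic maps $F^I$, for $I\subseteq\{1,\dots,k\}$, such that

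$$F(x)=F^{\{l\,:\,g_l(x)\in\mathcal O\}}(x).$$

*Removing the valuation.* For $M<M'$ let $E(M,M')$ be the set of $x\in B(0,3)$ for which no $g_l(x)$ lies in $(M,M')$. On it define the semialgebraic map

$$F_{M,M'}(x)=F^{\{l\,:\,g_l(x)\le M\}}(x).$$

If $M$ is a positive integer and $M'$ is infinite, this is a restriction of $F$. It then sends points of $A_i$ into $A'_i$. Also, $F_{M,M'}-\mathrm{id}$ has Lipschitz constant and norm at most $\varepsilon/\sqrt n$, because $F$ is a risometry fixing $0$.

For fixed $M$, the set of $M'$ with these properties is semialgebraic, hence a finite union of points and intervals. It contains all positive infinite elements, so it contains all sufficiently large integers. Choose integers $M_1<\dots<M_{J+1}$ such that each consecutive pair has these properties, with $J\ge k/\varepsilon$.

Each value $g_l(x)$ lies in at most one interval $(M_j,M_{j+1})$. So each $x\in B(0,3)$ belongs to all but at most $k$ of the sets $E(M_j,M_{j+1})$. Extend each coordinate of $F_{M_j,M_{j+1}}-\mathrm{id}$ by McShane's formula (by zero if the domain is empty), and truncate it to $[-\varepsilon/\sqrt n,\varepsilon/\sqrt n]$. Adding the identity gives $F_j$. One sufficiently large $J$ serves for both $\psi^{-1}$ and $\psi$.

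All these objects are semialgebraic over $\mathbb K$, of some fixed finite complexity. By Łoś's theorem, such objects exist for $(A_i^N,c^N,\rho^N)$ for infinitely many $N$. This is a contradiction. ∎

**Lemma 14 (Balls away from a finite set).** *Assume Proposition 10 in dimension $n-1$. From $D$ and $\varepsilon$ one can compute $N$ as follows. For each constraint system of size $D$ in $\mathbb R^n$ there is a nonempty set $Z$ of at most $N$ points, depending only on the sets $A_i$, with this property. If $V$ is feasible and $\operatorname{dist}(c,Z)\ge N\rho>0$, then some $G$ of complexity at most $N$ is $\varepsilon$-feasible on $B(c,\rho)$, with $|G-V|\le\varepsilon\rho$ there.*

*Proof.* It suffices to obtain errors $O(\varepsilon)$ for small $\varepsilon$. Apply Lemma 13, put $A'_0=\mathbb R^n$, and replace $V$ by $V(c+\rho\,\cdot)/\rho$. Let $V'=\frac1J\sum_jV\circ F'_j$. Then $|V'-V|\le\varepsilon$.

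Take $x,y\in A'_i\cap B(0,3)$. For all but $2\varepsilon J$ indices, both images lie in $A_i$, so the increment of $V\circ F'_j$ is at most $H_i(y-x)+\varepsilon|y-x|$. For the other indices it is at most $(1+\varepsilon)|y-x|\le H_i(y-x)+(2+\varepsilon)|y-x|$. Hence $V'$ is $5\varepsilon$-feasible for $(A'_i,H_i)$ on $B(0,3)$.

Lemma 12 gives $G'$ of bounded complexity that is $O(\varepsilon)$-feasible for this system on $B(0,2)$ and $O(\varepsilon)$-close to $V'$. Each $F_j$ maps $B(0,1)$ into $B(0,2)$. The same averaging estimate shows that $G=\frac1J\sum_jG'\circ F_j$ is $O(\varepsilon)$-feasible for $(A_i,H_i)$ on $B(0,1)$ and $O(\varepsilon)$-close to $V$. ∎

**Proof of Proposition 10.** Assume the proposition in dimension $n-1$. Lemma 14 gives approximations on infinitely many balls, at all distances from $Z$. To combine them in one formula, we replace $V$ by an extremal function whose approximations can be selected without reference to $V$. Put

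$$\mu=\varepsilon^2/10,\qquad\beta=\mu\varepsilon/2,\qquad\theta=\beta/14.$$

Take $N$ and $Z$ from Lemma 14 at accuracy $\theta/18$, applied to the system relaxed by $\varepsilon$. Add $Z_0$ to $Z$, which preserves the conclusion of that lemma. Write $d=\operatorname{dist}(\cdot,Z)$ and $\Omega_r=\{d\le r/\theta\}$ for $r>0$.

Let $V^+$ be the supremum of all $\varepsilon$-feasible functions that equal $V$ on $Z$. It is finite and $\varepsilon$-feasible, it equals $V$ on $Z$, and $V^+\ge V$.

*Step 1: approximation at one scale.* We claim that there is a bounded $N_1$ such that, for each $r>0$, some $G:\Omega_r\to\mathbb R$ of complexity at most $N_1$ satisfies $|G-V^+|\le\theta r$ and

$$G(y)-G(x)\le H_i(y-x)+(\varepsilon+\theta)|y-x|\qquad(x,y\in A_i\cap\Omega_r,\ d(y)\ge\theta r),\tag{3}$$

$$G(x)\le V(\zeta)+2|x-\zeta|+\theta r\qquad(x\in\Omega_r,\ \zeta\in Z).\tag{4}$$

Cover $\Omega_r$ by boundedly many balls $B(c,\rho)$ with $\rho=\theta r/(3N+2)$. If $d(c)\ge3N\rho$, Lemma 14 gives a function $G_c$ on $B(c,3\rho)$ that is $(\varepsilon+\theta/3)$-feasible and within $\theta\rho/3$ of $V^+$. For the other centres, let $G_c$ be the McShane extension of $V^+$ from a finite net, fine enough to give the same closeness.

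If $d(y)\ge\theta r$, every centre within $2\rho$ of $y$ is of the first kind. So Lemma 11 with $\eta=\theta/3$ gives (3) and the closeness bound. Inequality (4) follows because $V^+$ is 2-Lipschitz.

Let $\mathcal G_r$ be the set of *all* functions on $\Omega_r$ of complexity at most $N_1$ that satisfy (3) and (4). Its definition is first-order and uses only the finitely many values of $V$ on $Z$.

*Step 2: every $G\in\mathcal G_r$ satisfies $G\le V^++\varepsilon^2r$ on $\{d\le2r\}$.* By (4), $G\le V+3d+\theta r$. On $\Omega_r$ put

$$E=\min(G-V-4\theta r,\ 7r),\qquad Y=V+\big((1-\mu)E-\beta d\big)_+,$$

and put $Y=V$ elsewhere. The function $V+E$ satisfies (3), as a minimum of two functions that do. If $Y(y)>V(y)$, then $\theta r<d(y)<7r/\beta$. In particular, $Y=V$ on $Z$.

To check that $Y$ is $\varepsilon$-feasible, take $x,y\in A_i$.

- If $Y(y)=V(y)$, use $Y(x)\ge V(x)$ and the feasibility of $V$.
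- If $Y(y)>V(y)$ and $x\in\Omega_r$, then $Y(y)-Y(x)$ is at most the increment of $\mu V+(1-\mu)(V+E)-\beta d$. The slack is at most $(1-\mu)(\varepsilon+\theta)+\beta\le\varepsilon$.
- If $Y(y)>V(y)$ and $x\notin\Omega_r$, then $|y-x|\ge7r/\beta\ge7r/\varepsilon$. So $Y(y)-Y(x)\le V(y)-V(x)+7r\le H_i(y-x)+\varepsilon|y-x|$.

Hence $Y\le V^+$. On $\{d\le2r\}$ we have $E=G-V-4\theta r$, so

$$V^+\ge Y\ge G-(4\theta+7\mu+2\beta)r\ge G-\varepsilon^2r.$$

*Step 3: combining the scales.* Put $W=V$ on $Z$. For $y\notin Z$, put

$$W(y)=\sup\big\{G(y)-12\varepsilon^2|r-d(y)|\ :\ d(y)/2\le r\le2d(y),\ G\in\mathcal G_r\big\}.$$

This is a first-order definition from bounded data, so $W$ has bounded complexity. Step 1 with $r=d(y)$, together with Step 2, gives

$$V^+-\varepsilon^2d\le W\le V^++2\varepsilon^2d.\tag{5}$$

In particular, $W\ge V-\varepsilon\operatorname{dist}(\cdot,Z_0)$.

Take $x,y\in A_i$. If $|y-x|\ge d(y)/4$, then $d(x)\le5|y-x|$. So (5) and the feasibility of $V^+$ give the constraint with slack $\varepsilon+13\varepsilon^2$.

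Suppose instead that $|y-x|<d(y)/4$. Terms with $|r-d(y)|>d(y)/4$ are less than $V^+(y)-\varepsilon^2d(y)$, so they can be dropped from the supremum at $y$. Each remaining term has $3/5\le r/d(x)\le5/3$, and therefore also occurs in the supremum at $x$. By (3), the constraint holds with slack $\varepsilon+\theta+12\varepsilon^2$.

Thus $W$ is $14\varepsilon$-feasible. Starting from $\varepsilon/14$ completes the induction. ∎

**Proof of Theorem 5.** Assume $\varepsilon<1$. Replace $h$ by $\min(h,|y-x|)$ on $R$, and extend it by $|y-x|$ outside $R$. Now $V(y)-V(x)\le h(x,y)$ and $|h(x,y)|\le|y-x|$ for all pairs. The Lipschitz bound on $W$ will follow from the inequality for this $h$.

For $(x,y,t)\in\mathbb R^{2n+1}$, write $\ell=|y-x|$. Put $\lambda=\max(0,\min(t/\ell,1))$, with $\lambda=0$ if $\ell=0$. Define

$$\Phi(x,y,t)=(1-\lambda)V(x)+\lambda V(y).$$

Write $\Delta$ for increments between two points. Since $\lambda\ell=\max(0,\min(t,\ell))$,

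$$|\Delta\Phi|\le\max(|\Delta x|,|\Delta y|)+\ell|\Delta\lambda|,\qquad \ell|\Delta\lambda|\le\max(|\Delta t|,|\Delta\ell|)+|\Delta\ell|.$$

So $\Phi$ is 4-Lipschitz. It also satisfies these constraints:

- on $\{t=0\}$, $\ \Delta\Phi\le|\Delta x|$;
- on $\{t=\ell\}$, $\ \Delta\Phi\le|\Delta y|$;
- for each $c\in\varepsilon\mathbb Z\cap[-1,2]$, on $\{0\le t\le\ell,\ h(x,y)\le c\ell\}$,
$$\Delta\Phi\le4|(\Delta x,\Delta y)|+\max(c\,\Delta t,-\Delta t).$$

For the third constraint, change $(x,y)$ first and $t$ second. If $t$ increases, both of its values lie in $[0,\ell]$ for the new pair $(x,y)$, where the slope in $t$ is at most $c$. If $t$ decreases, use that $\Phi$ is 1-Lipschitz in $t$.

After division by 6, these form a constraint system of bounded size. Proposition 10 with $Z_0=\{0\}$ gives $\tilde\Phi$ of bounded complexity that satisfies them with slack $6\varepsilon$. It agrees with $\Phi$ at $0$, and $\tilde\Phi\ge\Phi-6\varepsilon|\cdot|$. Put $W(x)=\tilde\Phi(x,x,0)$. Then $W(0)=V(0)$ and $W(x)\ge V(x)-9\varepsilon|x|$.

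Given $x\ne y$, take the least grid value $c$ with $h(x,y)\le c\ell$. Add the constraints along

$$(x,x,0)\to(x,y,0)\to(x,y,\ell)\to(y,y,0).$$

This gives $W(y)-W(x)\le c\ell+6\varepsilon(2+\sqrt2)\ell\le h(x,y)+22\varepsilon\ell$. Starting from $\varepsilon/22$ proves the theorem. ∎

### A.3 Completeness and Computability

**Proof of Lemma 6.** Put $(\iota(z),\iota(\tilde z))$ into $R_\eta$ for every transition from $z\in X$ to $\tilde z$. These pairs form a semialgebraic set, and both claims are immediate for them.

For arcs, fix $p$ and write $f=f_p$. Partition $X\cap Q_p$ into finitely many semialgebraic $C^1$ submanifolds $S$ on which $\iota$ is $C^1$. Cell decomposition does this uniformly in the parameters. Such a partition can be found by search, because its defining properties are first-order. Describe each $S$ by signs of finitely many polynomials $q$.

The iterated Lie derivatives of $q$ generate an ascending chain of ideals, which stabilizes at a computable index. So at any point, either $q$ vanishes identically along the solution, or it has a first nonzero Lie derivative, whose order is between zero and that index. That derivative determines the sign of $q$ for small positive times. Therefore the set $S^+$ of points of $S$ whose solution stays in $S$ for a positive time is semialgebraic. On $S^+$ the field $f$ is tangent to $S$, and $g=D(\iota|_S)f$ is continuous and semialgebraic.

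Call $t>0$ *short* for $z\in S^+$ if there is $\rho>0$ such that:

- $t\max_{B(z,\rho)}|f|<\rho$;
- for each $q$, its first Lie derivative that is nonzero at $z$, if there is one, has no zero in $B(z,\rho)$;
- $|g(\tilde z)-g(z)|\le\eta|g(z)|$ for all $\tilde z\in S^+\cap B(z,\rho)$.

This condition is first-order. If $g(z)\ne0$, all sufficiently small $t$ are short. For each short $t$, put $(\iota(z),\iota(z)+tg(z))$ into $R_\eta$.

*Claim 1.* Let $t$ be short for $z$. The solution from $z$ stays in $B(z,\rho)$ until some time $t'>t$. By Taylor's theorem, each $q$ has constant sign along it on $(0,t']$. So the solution lies in $S^+$ on $[0,t]$. This arc has length at least $(1-\eta)t|g(z)|$, and the value of $\iota$ at its end is within $\eta t|g(z)|$ of $\iota(z)+tg(z)$. The step inequality and the Lipschitz bound give the claim.

*Claim 2.* An arc $\varphi$ is analytic, so each $q\circ\varphi$ is identically zero or has finitely many zeros. Except at finitely many times, $\varphi$ therefore lies locally in one $S^+$, and $\iota\circ\varphi$ is $C^1$ with derivative $g$. At those times the upper right derivative of $W\circ\iota\circ\varphi$ is at most $-|g|$. This follows from the hypothesis for small short $t$ if $g\ne0$, and from the Lipschitz bound if $g=0$. Integrate, using continuity of $\iota\circ\varphi$ at the exceptional times. ∎

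**Proof of Theorem 7.** Choose a rational $\eta>0$ such that $s=1-(C+2)\eta$ is positive and $(C+\eta)/s\le C+\varepsilon$.

Suppose the gain is at most $C$, and let $W_0$ be a $C$-potential from Lemma 4. By Lemma 6(1), it drops by at least $(1-(C+1)\eta)|w-w'|$ on $R_\eta$. Apply Theorem 5 to $W_0/C$ with accuracy $\eta/C$, and multiply the result by $C/s$. The function $W$ obtained is $(C+\varepsilon)$-Lipschitz and satisfies

$$W(0)=0,\qquad W(w)\ge|w|,\qquad W(w)-W(w')\ge|w-w'|\ \text{ on }R_\eta.$$

Its complexity is at most a computable $N$. This bound is independent of the parameters, because a single formula defines $R_\eta$.

Let $\Psi$ say that a function of complexity at most $N$ with these properties exists. This is an arithmetic formula, and the first implication has just been proved. The second is Lemma 6(2), and the third is Lemma 4.

If $\iota$ is non-stalling, then $W\circ\iota$ is a certificate by Lemma 4. Its complexity is at most some $N'$ that is independent of the parameters. So $\Gamma\wedge\Psi\to\mathrm{Cert}_{N'}$ is valid arithmetic, and SLF applies. If the gain is at most $C$ throughout $\Gamma$, then $\Gamma\to\Psi$ is valid as well. ∎

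**Proof of Corollary 8.** Suppose the gain is finite in a non-stalling gauge. Regard the real coefficients of the gauge as parameters. Theorem 7 and Lemma 4 give a certificate.

Conversely, a certificate $V$ is a gauge by (L1), and it is non-stalling by (L4). By (L2) and (L3), each step $\sigma:a\to b$ has length $a-b$. Thus $w\mapsto|w|$ is a 1-potential. The claim about proof search follows from Theorem 1. ∎

**Proof of Corollary 9.** We may assume $\varepsilon=1/M$ for an integer $M$. For $0\le j\le M^2$, let $\Psi_j$ be the formula of Theorem 7 for $C_j=1+j\varepsilon$. Return $1/C_j$ for the least $j$ such that $\Psi_j$ holds, and return $0$ if there is none.

In the first case the gain is within $\varepsilon$ of $C_j$. Both numbers are at least $1$, so their reciprocals also differ by at most $\varepsilon$. In the second case the gain exceeds $M$, so the margin is below $\varepsilon$. After quantifier elimination, evaluation requires only the signs of a fixed finite list of integer polynomials. ∎

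## B Counterexamples

*Polynomial rules fail on the cusp.* Ghost switching [24] divides each domain into finitely many semialgebraic pieces and allows a separate polynomial on each piece. Suppose MLF applied to such a subdivision of the system in Section 5.3.

Some piece of the second domain and some piece of the third both contain the branch $x_2=a^{3/2}$ for all small $a>0$. Their polynomials $P$ and $\tilde P$ must agree on that branch. So the irreducible polynomial $x_2^2-a^3$ divides $P-\tilde P$, and $\nabla P=\nabla\tilde P$ at the cusp point $(1,0)$. This point is nonzero and lies in the closure of both pieces. The Lie derivative premises require $\partial_{x_2}P<0$ and $-\partial_{x_2}\tilde P<0$ there, which is a contradiction. CLF is a special case of MLF, so it fails too.

*UGpAS alone does not give a certificate.* The system $x'=-x+xy$, $y'=-y$ of [4] is globally asymptotically stable. If it had a certificate $V$, then

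$$r\mapsto\sup\{|\tilde z|:\ V(\tilde z)\le V(z)\text{ for some }|z|\le r\}$$

would be finite and semialgebraic, hence polynomially bounded for large $r$. It would bound every solution starting in $B(0,r)$. But the solution from $(1,r)$ has $x(1)=\exp(r(1-e^{-1})-1)$. So the finite-gain hypothesis in Corollary 8 cannot be replaced by UGpAS.
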